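# Minimum Entropy of Binary Systems with Chance-Level or Uniform Higher-Order Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlations of $N$ binary units up to a fixed order $k$ can always be reproduced with about $k\log_2N$ bits of entropy. For independent units with generic means, the number of states behind this bound cannot be reduced. We show that the entropy can. For fixed $k\ge3$ and arbitrary real means bounded away from 0 and 1, we construct distributions with at most $(k-2+o(1))\log_2N$ bits whose correlations up to order $k$ are exactly at chance. The coefficient is optimal for $k=3$ and $k=4$. For odd $k\ge5$, we lower it toward $k-3$ as all the means approach $1/2$. We also determine the leading coefficient of the minimum entropy at orders two, three and four for every fixed set of uniform correlations attainable by arbitrarily large systems. The main tool is a way of cancelling an entire algebraic family of unwanted correlations at a cost independent of the system size.

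## 1. Introduction

Maximum entropy models fitted to firing rates and pairwise correlations are a standard description of neural populations [1,2], and higher-order terms are added when pairs prove insufficient [3]. To interpret such a fit, one needs to know how much entropy the measured statistics force on their own.

Albanna, Hillar, Sohl-Dickstein and DeWeese [4] showed that pairwise statistics force very little. Their upper bound on the minimum entropy of $N$ units is about $2\log_2N$, and their lower bound typically tends to a constant. For units active exactly half of the time, they noted that $\log_2N+O(1)$ bits suffice to put both pairs and triplets at chance. That example relies on the symmetry between activity and silence, which sparsely firing neurons lack. Do triplets still come almost free without this symmetry, and what does the next order cost?

Correlations at chance up to order $k$ are known in computer science as $k$-wise independence. Arguments going back to Rao [5,6] give a lower bound of about $\lfloor k/2\rfloor\log_2N$ bits, which BCH codes attain for unbiased units. Babai [7] and Gavinsky and Pudlák [8] studied the entropy directly, and [8] leaves the biased case open even for pairs. For general means, the best upper bound we know of is about $k\log_2N$, obtained by counting states [9]. Karloff and Mansour [10] showed that this count cannot be improved.

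More is known for a common mean $a/q$ with $q$ a prime power, because duals of linear codes can then be used (see [11] for the codes). At fourth order they give the coefficient 2 for $q\le4$ and $7/3$ for other $q$. At order $k$ they give $\lceil(k-1)(q-1)/q\rceil$, and also $k-2+1/(k-1)$ in characteristic greater than $k-2$. At third order, the cap set theorem [12] rules out linear sample spaces of size $N^{1+o(1)}$ for every $q>2$ [13].

The closest work to ours is that of Yekhanin [13], who used Behrend's spheres [14] to construct nonlinear codes of distance $k+1$ with redundancy coefficient $k-2$. These codes do not supply a dual sample space. Their checksums exclude only relations with small coefficients, whereas thresholding a checksum to obtain a bit involves coefficients of every size.

Here we reach the coefficient $k-2$ with exact statistics and arbitrary real means bounded away from 0 and 1. This settles the leading term at third and fourth order. We use Yekhanin's method to remove the relations with small coefficients, and we cancel all the others with a mixture component of small probability. Repair by mixing was used by Alon, Goldreich and Mansour [15], who pay for each faulty correlation separately. Our new step, Lemma 1, cancels all the correlations generated by one relation at a bounded cost, without disturbing any other constraint.

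### 1.1. Problem Setup

A state is a vector $\vec s\in\{0,1\}^N$. Constraints of order $k$ prescribe $\langle\prod_{i\in I}s_i\rangle$ for all sets $I$ with $1\le|I|\le k$. As in [4], $\tilde S_k$ denotes the least entropy, in bits, of a distribution satisfying them. Including normalization, the number of constraints is

$$n_c=\sum_{j=0}^k\binom Nj .$$

Every feasible set of constraints has a solution on at most $n_c$ states [4,9].

We consider two families. *Chance-level constraints* prescribe

$$\Big\langle\prod_{i\in I}s_i\Big\rangle=\prod_{i\in I}\mu_i . \tag{1}$$

These are the statistics of the product distribution $\pi_\mu$ with means $\mu_1,\dots,\mu_N$. *Uniform constraints* prescribe

$$\Big\langle\prod_{i\in I}s_i\Big\rangle=M_{|I|}, \tag{2}$$

and for these we write $\mu=M_1$, $\nu=M_2$ and $\tau=M_3$.

Under (2), the active fraction $\Theta=N^{-1}\sum_is_i$ satisfies $\langle\Theta^j\rangle=M_j+O(1/N)$ for $j\le k$. If (2) is attainable for arbitrarily large $N$, a weak limit of the laws of $\Theta$ is therefore a probability measure $\rho$ on $[0,1]$ with

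$$\int\theta^j\,d\rho(\theta)=M_j,\qquad 1\le j\le k. \tag{3}$$

Conversely, given such a $\rho$, drawing $\theta$ from $\rho$ and letting the units fire independently at rate $\theta$ satisfies (2) for every $N$. This is the usual de Finetti argument [16].

## 2. Results

Throughout, $k$ is fixed and $N\to\infty$.

**Theorem 1.** *Fix $k\ge3$ and $0<\delta\le1/2$. For chance-level constraints with all $\mu_i\in[\delta,1-\delta]$,*

$$\lfloor k/2\rfloor\log_2N-O(1)\le\tilde S_k\le(k-2+o(1))\log_2N, \tag{4}$$

*uniformly in the means. The lower bound also holds for $k=2$. Since $\tilde S_2\le\tilde S_3$, it follows that*

$$\tilde S_2\sim\log_2N,\qquad \tilde S_3\sim\log_2N,\qquad \tilde S_4\sim2\log_2N .$$

For uniform constraints, the coefficient depends on how much probability can be moved to the all-silent and all-active states. Define

$$w_k=\inf\{\rho((0,1)):\rho\text{ is a probability measure on }[0,1]\text{ satisfying (3)}\}.$$

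**Theorem 2.** *Fix uniform constraints $M_1,\dots,M_k$ attainable for arbitrarily large $N$. For $k=2,3,4$,*

$$\tilde S_k=\big(\lfloor k/2\rfloor\,w_k+o(1)\big)\log_2N. \tag{5}$$

*For $k\ge5$, the ratio $\tilde S_k/\log_2N$ lies between $\lfloor k/2\rfloor w_k-o(1)$ and $(k-2)w_k+o(1)$.*

Section 2.3 gives $w_2$ and $w_3$ in closed form. At odd orders, the coefficient $k-2$ can be improved for nearly unbiased units.

**Theorem 3.** *For each odd $k\ge5$ there is a constant $C_k$ such that, for chance-level constraints with all $|\mu_i-1/2|\le\epsilon\le1/4$,*

$$\tilde S_k\le\big(k-3+C_k\epsilon^{1/k}+o(1)\big)\log_2N. \tag{6}$$

For $k=5$, this coefficient approaches the lower bound 2 as $\epsilon\to0$.

### 2.1. Lower Bounds on the Minimum Entropy

We use the standard second-moment argument [5,6,8]. Put $t=\lfloor k/2\rfloor$. If $f$ is a polynomial of degree $t$, the constraints determine $\langle f^2\rangle$, and every solution $p$ satisfies $p(\vec x)f(\vec x)^2\le\langle f^2\rangle$.

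For chance-level constraints, fix a state $\vec x$ and disjoint blocks $B_1,\dots,B_t$ of $n=\lfloor N/t\rfloor$ units. Take

$$f(\vec s)=\prod_{j=1}^t\sum_{i\in B_j}(2x_i-1)(s_i-\mu_i).$$

Then $f(\vec x)\ge(\delta n)^t$ and $\langle f^2\rangle\le(n/4)^t$. Hence $p(\vec x)\le(4\delta^2n)^{-t}$ for every state, which proves the lower bound in (4).

For uniform constraints, fix $0<\eta<1/2$ and a state $\vec x$ with active fraction in $(\eta,1-\eta)$. Put $n=\lfloor\eta N/t\rfloor$. Choose $t$ disjoint blocks, each consisting of $n$ active and $n$ silent units of $\vec x$, and take

$$f(\vec s)=\prod_{j=1}^t\sum_{i\in B_j}(2x_i-1)s_i .$$

Now $f(\vec x)=n^t$, and any $\rho$ satisfying (3) gives $\langle f^2\rangle=\int(2n\theta(1-\theta))^t\,d\rho\le(n/2)^t$. Thus $p(\vec x)\le(2n)^{-t}$, and

$$S(p)\ge\Pr(\eta<\Theta<1-\eta)\,t\log_2(2n).$$

Take minimizers along a sequence of sizes realizing $\liminf\tilde S_k/\log_2N$. Pass to a subsequence on which the law of $\Theta$ converges weakly to some $\rho_*$, which satisfies (3). Since $(\eta,1-\eta)$ is open, the lower limit is at least $t\rho_*((\eta,1-\eta))$. Letting $\eta\to0$ proves the lower bounds in Theorem 2.

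### 2.2. Low-Entropy Solutions

We prove the upper bounds in Theorems 1 and 3 together. For Theorem 1 put $d=k-2$. For Theorem 3 put $d=k-3$ and $\delta=1/4$. With $m=d+2$, both cases satisfy

$$3\le m\le k\le m+1,\qquad k<2(d+1),\qquad\text{every even integer}\le k\text{ is}\le m. \tag{7}$$

Constants in $O(\cdot)$ in this section depend only on $k$ and $\delta$.

#### 2.2.1. An Approximate Solution

Let $P$ be a large prime, $\mathbb F=\mathbb F_P$ and $e(x)=\exp(2\pi ix/P)$. The size $|r|$ and the parity of $r\in\mathbb F$ refer to its integer representative in $(-P/2,P/2)$. Label the units by a set $A\subset\mathbb F\setminus\{0\}$, to be chosen below.

Let $\phi_a$ be the indicator of $\{0,\dots,\lfloor\mu_aP\rfloor-1\}\subset\mathbb F$, with mean $\mu_a'=\lfloor\mu_aP\rfloor/P$. Write

$$\phi_a(x)=\mu_a'+\sum_{r\ne0}\hat\phi_a(r)e(rx),\qquad b(r)=\max_a|\hat\phi_a(r)|\quad(r\neq0),$$

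and set $b(0)=0$. Summing a geometric series gives

$$0<|\hat\phi_a(r)|=\frac{|\sin(\pi r\mu_a')|}{P|\sin(\pi r/P)|}\le\frac{|\sin(\pi r\mu_a')|}{2|r|}, \tag{8}$$

so $b(r)\le1/|r|$.

Choose a list $Y$ of $O((\ln P)^{2k+3})$ elements of $\mathbb F$ such that $\hat Y(v)=|Y|^{-1}\sum_{y\in Y}e(vy)$ satisfies

$$|\hat Y(v)|\le(\ln P)^{-k-1}\qquad(v\ne0). \tag{9}$$

A random list works, by Hoeffding's inequality and a union bound over $v$ (compare [17]).

Let $p_0$ be the distribution of

$$s_a=\phi_a(y+c_1a+\dots+c_da^d),\qquad a\in A,$$

where $y\in Y$ and $c_1,\dots,c_d\in\mathbb F$ are independent and uniform. This is Joffe's polynomial construction [18], with the degree lowered and the constant term restricted. It uses at most $|Y|P^d$ states. Its errors are

$$E(I)=\Big\langle\prod_{a\in I}(s_a-\mu_a')\Big\rangle_{p_0},\qquad1\le|I|\le k.$$

We group the errors by their algebraic source. A *relation* of length $n$ is a vector $r\in(\mathbb F\setminus\{0\})^n$. It is *zero-sum* if $\sum_jr_j=0$. Let $V_r$ be the set of tuples $(a_1,\dots,a_n)$ of distinct elements of $A$ such that

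$$\sum_{j=1}^nr_ja_j^\ell=0,\qquad1\le\ell\le d. \tag{10}$$

The Vandermonde determinant shows that

$$V_r=\emptyset\quad\text{if }n\le d,\ \text{ or if }r\text{ is zero-sum and }n<m. \tag{11}$$

For a set $V$ of $n$-tuples with distinct entries in $A$, and functions $g_1,\dots,g_n:A\to\mathbb C$ of modulus at most 1, define

$$T[V,g](I)=\operatorname{Re}\sum_{\substack{(a_1,\dots,a_n)\in V\\ \{a_1,\dots,a_n\}=I}}\ \prod_{j=1}^ng_j(a_j).$$

This vanishes unless $|I|=n$. Replacing $g_1$ by $-g_1$ reverses its sign.

Expanding each $\phi_a$, and averaging over $y,c_1,\dots,c_d$ and over the orderings of $I$, yields

$$E=\sum_{n=1}^k\frac1{n!}\sum_{r\text{ of length }n}\Big|\hat Y\Big(\sum_jr_j\Big)\Big|\prod_jb(r_j)\;T[V_r,g^r]. \tag{12}$$

Here $g_j^r(a)=\hat\phi_a(r_j)/b(r_j)$, with the phase of $\hat Y(\sum_jr_j)$ absorbed into $g_1^r$.

#### 2.2.2. Cancelling the Errors

A function $F$ on the nonempty subsets of $A$ of size at most $k$ *can be produced with mass $\kappa$* if there is a finitely supported nonnegative measure $\omega$ on $[-\delta/2,\delta/2]^A$, of total mass at most $\kappa$, such that

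$$\int\prod_{a\in I}u_a\,d\omega(u)=F(I)\qquad\text{for all }1\le|I|\le k.$$

A nonnegative linear combination of such functions can be produced with the same combination of their masses.

**Lemma 1** (Appendix A). *There is a constant $C=C(k,\delta)$ such that $T[V_r,g]$ can be produced with mass $C$, for every prime $P>2k$, every $A\subset\mathbb F\setminus\{0\}$, every relation $r$ of length at most $k$, and all $g_j$ of modulus at most 1.*

The second ingredient is Yekhanin's choice of labels [13], adapted to a prime field.

**Lemma 2** (Appendix B). *Fix $d\ge1$ and $R\ge1$. For all large $N$ there are a prime $P=N^{1+o(1)}$, with $P/N\to\infty$, and an $N$-element set $A\subset\mathbb F\setminus\{0\}$ such that $V_r=\emptyset$ for every zero-sum relation of length $d+2$ with $\max_j|r_j|\le R$.*

Fix $R$ and use these labels. By (12) and Lemma 1, $-E$ can be produced with mass $C\Sigma$, where

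$$\Sigma=\sum_{r:\,V_r\ne\emptyset}\Big|\hat Y\Big(\sum_jr_j\Big)\Big|\prod_jb(r_j)$$

and the sum runs over relations of length at most $k$. We now show that $\Sigma$ is small.

Since $\sum_rb(r)=O(\ln P)$, the relations that are not zero-sum contribute $O(1/\ln P)$ by (9). By (11), the remaining relations have length $n\in\{m,k\}$. For these we use Young's convolution inequality for nonnegative functions on $\mathbb F$ with counting measure:

$$\sum_{r_1+\dots+r_n=0}\ \prod_jf_j(r_j)\le\prod_j\|f_j\|_{n/(n-1)}. \tag{13}$$

In this norm $b$ has size $O(1)$, and its restriction to $|r|>R$ has size $O(R^{-1/n})$. Zero-sum relations with some $|r_j|>R$ therefore contribute $O(R^{-1/k})$. Those of length $m$ with all $|r_j|\le R$ are excluded by Lemma 2. When $k=m$ nothing else remains, so

$$\Sigma=O(R^{-1/k})+o(1). \tag{14}$$

In Theorem 3 there remain the zero-sum relations of odd length $k$ with all $|r_j|\le R$. For $P>kR$ their entries sum to zero as integers, so at least one entry is even. Put $\epsilon'=\epsilon+1/P$. For even $r\neq0$, Equation (8) gives $b(r)\le\min(2\epsilon',1/|r|)$. Splitting at $|r|=1/\epsilon'$ shows that the restriction of $b$ to even $r$ has $\ell^{k/(k-1)}$ norm $O(\epsilon'^{1/k})$. By (13),

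$$\Sigma=O(R^{-1/k})+O(\epsilon^{1/k})+o(1). \tag{15}$$

#### 2.2.3. An Exact Solution

Let $\omega$ produce $-E$, with total mass $\kappa\le C\Sigma$. For large $P$, all the numbers $\mu_a'+u_a$ lie in $[0,1]$, so

$$p'=\frac1{1+\kappa}\Big(p_0+\int\pi_{\mu'+u}\,d\omega(u)\Big)$$

is a probability distribution. Under $\pi_{\mu'+u}$, the mean of $\prod_{a\in I}(s_a-\mu_a')$ is $\prod_{a\in I}u_a$. All these centered moments therefore vanish under $p'$ for $1\le|I|\le k$. Thus $p'$ has exactly the statistics of $\pi_{\mu'}$ up to order $k$.

It remains to undo the rounding of the means. We have $\mu_a\ge\mu_a'$ and $(1-\mu_a)/(1-\mu_a')\ge1-1/(\delta P)$. Hence $\pi_\mu\ge(1-\gamma)\pi_{\mu'}$ state by state, where $\gamma=N/(\delta P)=o(1)$. It follows that

$$(1-\gamma)p'+\big(\pi_\mu-(1-\gamma)\pi_{\mu'}\big)$$

is a probability distribution satisfying (1) exactly. It has the form $(1-\alpha)p_0+\alpha p_1$, where $p_1$ is a probability distribution and

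$$\alpha=1-\frac{1-\gamma}{1+\kappa}\le\gamma+\kappa .$$

Replace $p_1$ by a distribution on at most $n_c$ states with the same statistics up to order $k$. The constraints still hold, and so

$$\tilde S_k\le1+\log_2(|Y|P^d)+\alpha\log_2n_c\le\big(d+kC\Sigma+o(1)\big)\log_2N .$$

Insert (14) or (15), let $N\to\infty$, and then let $R\to\infty$. The constants in those two estimates do not depend on $R$, and every estimate is uniform in the means. This completes the proofs of Theorems 1 and 3.

### 2.3. Minimum Entropy for Uniform Constraints

Let $\rho$ satisfy (3). The mean of a probability measure on a bounded subset of $\mathbb R^k$ lies in the convex hull of that subset. Apply this fact and Carathéodory's theorem to the curve $\{(\theta,\dots,\theta^k):0<\theta<1\}$. They allow us to replace the part of $\rho$ in $(0,1)$ by at most $k+1$ atoms in $(0,1)$, preserving its mass and its first $k$ moments.

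For each such atom $\theta$, use the solution of Theorem 1 with all means equal to $\theta$, taking the third-order solution when $k=2$. For atoms at 0 and 1, use the all-silent and all-active states. The mixture satisfies (2), and its entropy is at most

$$\log_2(k+3)+\rho((0,1))\big(\max(1,k-2)+o(1)\big)\log_2N .$$

Taking the infimum over $\rho$ completes the proof of Theorem 2.

The first two coefficients can be computed explicitly. If $\nu=\mu$, then $w_k=0$. Otherwise, the measure $d\sigma=\theta(1-\theta)\,d\rho$ on $(0,1)$ has mass $\mu-\nu$ and first moment $\nu-\tau$, and

$$\rho((0,1))=\int\frac{d\sigma}{\theta(1-\theta)},\qquad\rho(\{0\})=1-\mu-\int\frac{d\sigma}\theta,\qquad\rho(\{1\})=\mu-\int\frac{d\sigma}{1-\theta}.$$

All three integrands are convex. Concentrating $\sigma$ at its mean therefore preserves $\mu,\nu,\tau$, keeps both endpoint masses nonnegative, and does not increase $\rho((0,1))$. Consequently

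$$w_k=\frac{\mu-\nu}{\theta_k(1-\theta_k)},\qquad k=2,3. \tag{16}$$

For $k=3$ the location is forced to be $\theta_3=(\nu-\tau)/(\mu-\nu)$. For $k=2$ it is restricted only by the endpoint masses, so $\theta_2$ is the point of $\big[\frac{\mu-\nu}{1-\mu},\frac\nu\mu\big]$ nearest to $1/2$.

For the retinal values $\mu=0.1$ and $\nu=0.011$ used in [4], this gives $\tilde S_2\sim\frac{10}{11}\log_2N$.

### 2.4. Implications for Communication and Computer Science

Our results separate the entropy of a solution from the number of its states. Suppose that the means are algebraically independent over $\mathbb Q$, as almost all choices are. The $n_c$ products $\prod_{i\in I}\mu_i$ with $|I|\le k$ are then linearly independent over $\mathbb Q$. Each is a sum of state probabilities, so every solution of (1) has at least $n_c$ states, which is the bound of [10]. At third order this is about $N^3/6$ states. Yet, for means bounded away from 0 and 1, our solution puts all but an arbitrarily small fraction of its probability on $N^{1+o(1)}$ states.

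A finite distribution of entropy $S$ can be sampled with fewer than $S+2$ fair coin flips on average [19]. For such means, exactly three-wise independent bits therefore require only $(1+o(1))\log_2N$ expected flips, and exactly four-wise independent bits require $(2+o(1))\log_2N$. These statements concern randomness and make no claim about running time. Likewise, finding every correlation of a noiseless channel's output at chance up to fourth order certifies only $(2+o(1))\log_2N$ bits per word.

## 3. Discussion

When the means stay away from 0 and 1, chance-level triplets add nothing to the leading term of the minimum entropy, and chance-level quadruplets double it. This behavior was known for unbiased units, and it needs neither symmetry nor any arithmetic property of the means. For uniform correlations, the same coefficients are multiplied by $w_k$, the least weight that a common firing rate must place strictly between 0 and 1. The constructions are asymptotic, and we do not propose them as models of neural circuits.

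Two questions remain open. For $k\ge5$, the coefficients $\lfloor k/2\rfloor$ and $k-2$ in (4) differ, and BCH codes do better than our upper bound at large $k$ for a common mean with a small prime-power denominator. We have also not determined the second term at third order. For unbiased units, $\tilde S_3-\log_2N$ is bounded. The appearance of progression-free sets in our construction suggests that it may be unbounded for every other fixed common mean in $(0,1)$.

## Appendix A. Proof of the Cancellation Lemma

We use two constructions of the form

$$u_a=\beta\sum_{j=1}^n\Big(g_j(a)\,e(Q_j(a))+\overline{g_j(a)}\,e(-Q_j(a))\Big),\qquad\beta=\frac\delta{4k}, \tag{A1}$$

where $d+1\le n\le k$ and the $Q_j$ are random polynomials over $\mathbb F$ of degree at most $d$. The $u_a$ are real and satisfy $|u_a|\le\delta/2$.

Let $1\le|I|\le k$. A term in the expansion of $\prod_{a\in I}u_a$ assigns to each $a\in I$ a *row* $j(a)\in\{1,\dots,n\}$ and a *sign* $\chi(a)=\pm1$. Put

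$$z_\ell(j)=\sum_{a:\,j(a)=j}\chi(a)\,a^\ell,\qquad0\le\ell\le d.$$

If $Q_j(x)=\sum_\ell\xi_\ell(j)x^\ell$, the random factor in this term is $e\big(\sum_\ell\xi_\ell\cdot z_\ell\big)$.

In both constructions, $\xi_0$ is uniform among the vectors in $\mathbb F^n$ with sum zero, and is independent of the other coefficients. A term therefore has mean zero unless $z_0$ is a constant vector. Viewed as integers, the entries of $z_0$ lie in $[-k,k]$, and $P>2k$, so they must all equal one integer $c$. Since $n|c|\le k<2n$ by (7), only two types of term can survive.

* **Type I:** $c=\pm1$. Each row contains an odd number of elements, so $|I|\in\{n,n+2,\dots\}$. If $|I|=n$, each row contains one element and all signs agree.
* **Type II:** $c=0$. Each row contains equally many elements of each sign. Thus $|I|$ is even, and $|I|\le m$ by (7).

### A.1. Affine Images of One Pattern

Let $\lambda\in\mathbb F^m$ have distinct entries, and put

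$$W_\lambda=\{(v+h\lambda_1,\dots,v+h\lambda_m):v,h\in\mathbb F,\ h\ne0\}\cap A^m .$$

We claim that $T[W_\lambda,g]$ can be produced with mass $1/(2\beta^m)$.

Take $n=m$ in (A1), and define

$$U_\ell=\{(q(\lambda_1),\dots,q(\lambda_m)):q\in\mathbb F[x],\ \deg q\le\ell\}.$$

Choose $\xi_0,\dots,\xi_d$ independently, with $\xi_\ell$ uniform in $U_\ell^\perp$. The random factor of a term has mean 1 if $z_\ell\in U_\ell$ for all $\ell\le d$, and mean 0 otherwise.

A term of Type I has $|I|=m$, because $k\le m+1$. Let $a_j$ be the element in row $j$. The condition $z_1\in U_1$ says that $a_j=v+h\lambda_j$, and $h\ne0$ because the $a_j$ are distinct. Conversely, such a tuple has $z_\ell(j)=\pm(v+h\lambda_j)^\ell$, so it meets every condition. The two choices of sign together contribute $2\beta^mT[W_\lambda,g](I)$.

Suppose that a term of Type II meets every condition. Let $n_0$ be the number of nonempty rows, and fix one of them, with $w\ge1$ elements of each sign. Then $2w+2(n_0-1)\le m$. We claim that

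$$m-n_0\ge w+1. \tag{A2}$$

If $w+n_0\ge3$, this follows from $m-n_0\ge2w+n_0-2$. If $w=n_0=1$, it follows from $m\ge3$. In particular, $w\le m-2=d$.

For $1\le\ell\le w$, the vector $z_\ell$ lists the values of a polynomial of degree at most $\ell$, and it vanishes on the $m-n_0>\ell$ empty rows. Hence $z_\ell=0$. The positive and negative elements of our fixed row are thus two disjoint $w$-element sets with the same first $w$ power sums. As $P>w$, Newton's identities force the sets to coincide, a contradiction.

The law of $u$ therefore produces exactly $2\beta^mT[W_\lambda,g]$, which proves the claim.

### A.2. Zero-Sum Relations of Length $m$

For a zero-sum relation $r$, the system (10) is invariant under invertible affine maps of $\mathbb F$. Each tuple in $V_r$ is thus an affine image of a unique solution $\lambda=(0,1,\lambda_3,\dots,\lambda_m)$ with distinct entries. Following [13], we call such a solution a *shape*.

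There are at most $d!$ shapes, by the following argument of [11]. The $d$ equations in $\lambda_3,\dots,\lambda_m$ have degrees $1,\dots,d$. Their Jacobian determinant is

$$d!\prod_{j=3}^mr_j\prod_{3\le i<j\le m}(\lambda_j-\lambda_i),$$

which is nonzero at a shape. Every shape is therefore an isolated solution over the algebraic closure, and Bézout's theorem allows at most $d!$ of these.

Consequently $V_r$ is a disjoint union of at most $d!$ sets $W_\lambda$. By Appendix A.1, $T[V_r,g]$ can be produced with mass $d!/(2\beta^m)$.

### A.3. Arbitrary Relations

By (11), we may assume that $r$ has length $n\ge d+1$, so that $n\ge k-2$. In (A1) take

$$Q_j(x)=\xi_0(j)+r_j(c_1x+\dots+c_dx^d),$$

with $c_1,\dots,c_d$ uniform and independent of each other and of $\xi_0$. Averaging over these coefficients gives, for $|I|=n'\le k$,

$$\Big\langle\prod_{a\in I}u_a\Big\rangle=\frac{\beta^{n'}}{n'!}\sum T[V_{r'},g'](I). \tag{A3}$$

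The sum is over the sequences of rows and signs $(j_i,\chi_i)_{i\le n'}$ of Type I or Type II. For each sequence, $r_i'=\chi_ir_{j_i}$, and $g_i'$ is $g_{j_i}$ or its conjugate according to the sign. There are at most $(2k)^k$ sequences of each length.

The $2\cdot n!$ sequences of Type I with $n'=n$ together give $2\beta^nT[V_r,g]$. We cancel each remaining term by adding a measure that produces its negative.

For a sequence of Type II, the relation $r'$ is zero-sum and has length at most $m$. Either $V_{r'}$ is empty by (11), or Appendix A.2 cancels the term with bounded mass. If $n\ge k-1$ there are no other terms, so the lemma holds for these lengths after dividing by $2\beta^n$.

If $n=k-2$, there are also terms of Type I with $n'=k$. They can be cancelled with bounded mass by the case of length $k$ just proved. All the masses used depend only on $k$ and $\delta$. This proves Lemma 1. ∎

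## Appendix B. Construction of the Labels

This appendix follows the method of [13], which works in extension fields. We add Behrend's positional encoding [14] to obtain a prime field. Constants here may depend on $d$ and $R$.

**The forbidden ratios.** For $P>mR$, each relation in Lemma 2 is the reduction of an integer vector with sum zero and $0<|r_j|\le R$. There are finitely many such vectors. The Jacobian argument of Appendix A.2 shows that each has finitely many shapes over $\mathbb C$. Their coordinates are algebraic, since automorphisms of $\mathbb C$ permute the shapes. Choose a nonconstant squarefree $G\in\mathbb Z[x]$ that vanishes at the third coordinate of all of them.

Let $\Delta$ be the product of the pairwise differences of $0,1,\lambda_3,\dots,\lambda_m$. For each of our integer vectors, $\Delta\,G(\lambda_3)$ vanishes at every complex solution of the normalized system. By the Nullstellensatz, a nonzero integer multiple of some power of it lies in the ideal that the equations generate over $\mathbb Z$. Hence, for all large $P$, every shape in $\mathbb F^m$ for these relations satisfies $G(\lambda_3)=0$.

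**The prime.** Let $L\subset\mathbb C$ be the splitting field of $G$, and let $K=L\cap\mathbb R$, with degree $D$ and ring of integers $\mathcal O$. By Chebotarev's density theorem, the primes whose Frobenius class contains complex conjugation have positive natural density among the primes. For every large $X$, we can therefore choose such a prime $P\in[X,2X]$. There is then a prime $\mathfrak P$ of $L$ above $P$ such that

$$z^P\equiv\bar z\pmod{\mathfrak P}$$

for all algebraic integers $z\in L$.

Reduction modulo $\mathfrak P$ thus gives a ring homomorphism $\psi:\mathcal O\to\mathbb F$. Every element of its kernel has norm divisible by $P$.

Let $c$ be the leading coefficient of $G$. For large $P$, the roots of $G$ reduce to distinct elements, which are all its roots in characteristic $P$. A root that reduces into $\mathbb F$ is congruent to its complex conjugate, and hence equals it. So every root of $G$ in $\mathbb F$ is the reduction of a real root $\lambda$, and $c\lambda\in\mathcal O$.

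**The encoding.** Fix a $\mathbb Z$-basis of $\mathcal O$, and let $\|z\|$ be the largest absolute coordinate of $z$. Choose an integer $\Gamma\ge1$ such that, for all $z,z'\in\mathcal O$ and all real roots $\lambda$ of $G$,

$$\|cz-c\lambda z'\|\le\Gamma\max(\|z\|,\|z'\|),\qquad|\mathrm N_{K/\mathbb Q}(z)|\le(\Gamma\|z\|)^D .$$

Put $n=\lfloor\sqrt{\ln P}\rfloor$. Let $H$ be the largest integer such that $B=\Gamma H$ satisfies $(\Gamma B^n)^D\le P$. For large $P$,

$$2\le H\le e^{O(\sqrt{\ln P})},\qquad H^{nD}\ge P\,e^{-O(\sqrt{\ln P})}. \tag{A4}$$

For $z_0,\dots,z_{n-1}\in\mathcal O$ with all $\|z_i\|<B$, we have

$$\psi\Big(\sum_iz_iB^i\Big)=0\quad\Longrightarrow\quad z_0=\dots=z_{n-1}=0. \tag{A5}$$

Indeed, the norm of the sum is divisible by $P$ and has absolute value less than $P$, so the sum is zero. Reducing its coordinates modulo $B$ gives $z_0=0$, and the other digits follow in turn.

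Consider the $H^{nD}$ vectors $x\in\mathcal O^n$ whose basis coordinates all lie in $\{0,\dots,H-1\}$. By (A5), the map $\iota(x)=\psi(\sum_ix_iB^i)$ is injective on them.

**The sphere.** On these vectors, $\sum_ix_i^2\in\mathcal O$ takes $O((nH^2)^D)$ values. By (A4), some level set $Z$ has at least $P\,e^{-O(\sqrt{\ln P})}$ elements. Since $K\subset\mathbb R$, the set $Z$ lies on a Euclidean sphere in $\mathbb R^n$.

Suppose that a tuple of distinct elements of $\iota(Z)$ solves (10) for one of the relations in Lemma 2. Let its first three entries be $\iota(x),\iota(x'),\iota(x'')$. The third coordinate of its shape is the reduction of a real root $\lambda$ of $G$. Applying (A5) to

$$z_i=c(x_i''-x_i)-c\lambda(x_i'-x_i)$$

gives $x''-x=\lambda(x'-x)$. This places three distinct points of a sphere on a line, which is impossible.

Finally, take $X=N\exp(C'\sqrt{\ln N})$ with $C'$ a sufficiently large constant. Then $|Z|\ge N+1$, $P=N^{1+o(1)}$ and $P/N\to\infty$. Any $N$ nonzero elements of $\iota(Z)$ form the required set $A$. This proves Lemma 2. ∎
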